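# Coreset Size Determines the Optimal Reproducibility of Model Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model distillation explains a black-box teacher by fitting an interpretable student to pseudo-data, and a second run may give a different explanation. Existing remedies enlarge the pseudo-sample until one student wins, which fails when candidates are tied. We determine how reproducible any distillation method can be. For every class of binary students on a sufficiently rich input space, the best worst-case probability that two independent runs return the same $\varepsilon$-optimal student is the reciprocal of the $\varepsilon$-coreset size of the class. This holds up to constants and a polylogarithmic rescaling of $\varepsilon$, and up to constants alone at most scales. The impossibility bound covers adaptive queries to a deterministic teacher. A generic algorithm attains probability of order $\varepsilon^2/V$ for VC dimension $V$, where earlier guarantees were exponentially small in $V$. For the structure of a depth-$C$ tree on a large number $d$ of features, the optimum is $\Theta(\varepsilon^2/(2^C\log d))$. Publishing a random tag of $C+\log_2\log d+2\log_2(1/\varepsilon)+O(1)$ bits raises agreement to 95%, and this length is optimal.

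**Keywords:** Model Distillation, Reproducibility, Global Stability, Coresets, Discrepancy

## 1 Introduction

A black-box predictor is often explained through a simpler model that imitates it. The analyst generates inputs, labels them with the black-box "teacher", and fits a "student" such as a tree or a rule list. The explanation is hard to trust if another analyst, with the same teacher and fresh inputs, obtains a different student.

Tests that control this Monte Carlo variability have been developed for trees [1] and for LIME [2]. Zhou, Xu and Hooker [3] gave a version for arbitrary students, which enlarges the pseudo-sample until the leading candidate is separated from its competitors. Their analysis requires a gap between the candidates' losses, and their experiments show stability deteriorating as the students become more complex. This leaves open whether the deterioration comes from the method or from the problem.

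In learning theory, the probability that independent runs agree is called global stability [4] and is closely related to list replicability [5, 6]. Most of that literature treats an unknown input distribution and random examples. In that setting the agreement probability is $O(1/V)$ for VC dimension $V$ [5], and for infinite classes it must vanish with the agnostic excess error $\varepsilon$ [7]. It is positive exactly when the Littlestone dimension is finite [8, 9], with a guarantee in [8] of the form $2^{-\mathrm{poly}(\mathrm{Ldim})}\varepsilon^{O(V)}$.

Distillation differs in two respects: the analyst chooses the input distribution, and may evaluate the teacher anywhere. The earlier impossibility results therefore do not apply as they stand. Known input distributions have been studied for learners that share their randomness [10–13]. Without shared randomness, the best general guarantee we know of is $\varepsilon^{O(V)}$, obtained by selecting from an $\varepsilon$-net of the class.

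This paper shows that *the optimal reproducibility of distillation is the reciprocal of the coreset size of the student class*. Coresets, or weighted $\varepsilon$-approximations, are classical objects of discrepancy theory [14], and their definition involves neither teachers nor algorithms. One consequence is that the guarantee $\varepsilon^{O(V)}$ improves to order $\varepsilon^2/V$.

For the positive direction we construct one small set of inputs on which every teacher can be imitated by soft labels. Learning labels for fixed inputs has been used empirically [15]. Geometrically it is a form of zonoid approximation [16], and our construction uses the Minkowski subtraction argument of Reis and Rothvoss [17]. For the converse we turn any reproducible algorithm into a low-discrepancy partial coloring. This builds on the topological approach of [5, 7] and on the use of rarely queried inputs in [18].

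Section 2 defines the problem and the algorithm. Section 3 states the general results, and Section 4 applies them to particular students. Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology

We write $K$ and $c$ for positive universal constants whose values may change, and $|\cdot|$ for the Euclidean norm.

### 2.1 Reproducibility

Let $\mathcal S$ be a countable class of measurable students $S:\mathcal X\to\{\pm1\}$, of VC dimension $V\ge1$. Countability only avoids measurability questions, and real parameters may be taken rational. A teacher is any measurable $F:\mathcal X\to\{\pm1\}$. Under a pseudo-data distribution $\mu$, the loss of $S$ is
$$\int|F-S|\,d\mu=1-\int FS\,d\mu .$$
A student is *$\varepsilon$-faithful* if its loss is within $\varepsilon$ of the infimum over $\mathcal S$.

A *distiller* knows $\mathcal S$, $\mu$ and $\varepsilon$. It uses private randomness, evaluates $F$ at no more than $n$ adaptively chosen inputs, and returns a student. Its *reproducibility* is
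$$\inf_F\ P(\text{two independent runs return the same $\varepsilon$-faithful student}).$$

For an integer $L\ge1$, call $(\varepsilon,L)$ *attainable with budget $n$* if every $\mu$ admits such a distiller with reproducibility at least $1/L$. Call it *attainable* if this holds for some finite $n$. Define
$$L^*(\varepsilon)=\min\{L:(\varepsilon,L)\text{ attainable}\},\qquad \varepsilon^*(L)=\inf\{\varepsilon:(\varepsilon,L)\text{ attainable}\}.$$

For a signed measure $\lambda$, put $\|\lambda\|=\sup_S|\int S\,d\lambda|$. The coreset error and coreset size are
$$\sigma(m)=\sup_\mu\min_\nu\|\mu-\nu\|,\qquad m^*(\varepsilon)=\min\{m:\sigma(m)\le\varepsilon\}.$$
Here $\mu$ ranges over finitely supported probability measures, and $\nu$ over probability measures on at most $m$ points of the support of $\mu$.

### 2.2 One Corpus for All Teachers

Labeling a fixed corpus with the teacher is perfectly repeatable. It is not faithful in general, because the teacher may be atypical on exactly those inputs. We instead fix the corpus and *fit* its labels.

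Let $\mathcal H$ consist of the finite combinations $\sum a_SS$ with $\sum|a_S|\le1$. For finite measures define
$$\Delta(\mu,\nu)=\sup_{h\in\mathcal H}\Big(\int|h|\,d\mu-\int|h|\,d\nu\Big).$$
This quantity satisfies the triangle inequality. An *$\varepsilon$-corpus of size $m$* for $\mu$ is a measure $\nu$ with at most $m$ support points, mass at most 2, and $\Delta(\mu,\nu)\le\varepsilon$. By Lemma 1 below, every teacher then has soft labels $w$ with values in $[-1,1]$ such that $\|F\mu-w\nu\|\le\varepsilon$. So $m$ numbers describe the losses of all students.

### 2.3 Generic Distillation by Soft Labels

Let $\nu$ be an $\varepsilon$-corpus of size $m$, with $\varepsilon\le1$. By splitting atoms and padding with zero weights, write $\nu=\sum_{i=1}^M\nu_i\delta_{x_i}$ with $M=2m$ and $\nu_i\le4/M$. Points may repeat.

Choose candidates $S_1,\dots,S_N$ that form an $\varepsilon$-net of $\mathcal S$ in $L^1(\mu)$. By [19] we may take $\log(2N)\le KV\log(2/\varepsilon)$. Let $\mathcal T$ be the list of the $2N$ functions $\pm S_j$, let $\beta=\log(2N)/\varepsilon$, and set
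$$\Phi_\lambda(w)=\frac1\beta\log\sum_{S\in\mathcal T}\exp\Big(\beta\int S\,d(\lambda-w\nu)\Big)+\frac{\varepsilon}{M}|w|^2,\qquad w\in[-1,1]^M .$$
Lemma 4 supplies rounding maps $\phi_1,\dots,\phi_R$. None of these objects depends on the teacher.

> **Algorithm 1: Soft-Label Distillation**
>
> **Input:** Teacher $F$, corpus $\nu$, candidates, rounding maps, sample size $n$.
>
> **Step 1:** Draw $X_1,\dots,X_n$ independently from $\mu$, and set $\hat\lambda=n^{-1}\sum_iF(X_i)\delta_{X_i}$.
>
> **Step 2:** Let $\hat w$ minimize $\Phi_{\hat\lambda}$.
>
> **Step 3:** Draw a tag $t$ uniformly from $\{1,\dots,R\}$, and set $\tilde w=\phi_t(\hat w)$.
>
> **Output:** The first candidate that maximizes $\sum_i\nu_i\tilde w_iS_j(x_i)$.

## 3 Theory

If there are few possible inputs, a distiller can read the entire teacher. The following condition excludes this. It is used only for impossibility bounds.

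**Assumption 1.** For every $x\in\mathcal X$ and every finite set of students, infinitely many inputs receive the same predictions from those students as $x$ does.

The assumption holds for trees on real features. It also holds for any class once the inputs include an infinite-valued feature that the students ignore.

**Theorem 1.** *Suppose that Assumption 1 holds and $V<\infty$. There are universal constants $K$ and $\varepsilon_0>0$ with the following properties.*

*(i) For every $L\ge1$,*
$$\varepsilon^*(L)\ge\frac{\sigma(16L)-\sigma(32L)}4,\qquad \varepsilon^*(KL)\le K\sum_{j\ge0}(j+1)^3\sigma(2^jL).$$

*(ii) For $\varepsilon\le1/4$, we have $V/16\le L^*(\varepsilon)\le KV/\varepsilon^2$. The lower bound also holds when $V=\infty$.*

*(iii) For $\varepsilon\le\varepsilon_0$,*
$$\frac1K\,m^*\big(K\varepsilon\log(1/\varepsilon)\big)\le L^*(\varepsilon)\le K\,m^*\Big(\frac{\varepsilon}{K\log^4(1/\varepsilon)}\Big).$$

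*(iv) For every $I\ge1$, at least 99% of the values $\varepsilon=1,\frac12,\dots,2^{1-I}$ satisfy*
$$K^{-1}L^*(K\varepsilon)\le m^*(\varepsilon)\le KL^*(\varepsilon/K).\tag{1}$$
*If $m^*(\varepsilon/2)\le Bm^*(\varepsilon)$ for all small $\varepsilon$, then $L^*(\varepsilon)\asymp m^*(\varepsilon)$ for all small $\varepsilon$, with constants depending only on $B$.*

Thus complex students must lose reproducibility, whatever budget is fixed in advance. The unavoidable loss is far smaller than the number of candidates suggests. Consider the stumps $\pm x_j$ on $d$ uniform bits, with a teacher that is symmetric in the features. Any method that treats the features symmetrically selects the same one twice with probability $1/d$, however much data it uses. Part (ii) guarantees order $\varepsilon^2/\log d$.

The positive half of Theorem 1 comes from Algorithm 1.

**Theorem 2.** *Fix $\alpha,a\in(0,1/2]$. Given an $\varepsilon$-corpus of size $m$, Algorithm 1 can be run with*
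$$R=O(m),\qquad n=O\big(mV\varepsilon^{-4}\log(2/\varepsilon)\,(m/\varepsilon)^a\big),$$
*where the constants depend only on $\alpha$ and $a$, so that the following holds. For every teacher there are $23\varepsilon$-faithful students $S^{(1)},\dots,S^{(R)}$ such that the output is $S^{(t)}$ with probability at least $1-\alpha$ over the sample and the tag $t$.*

By Cauchy–Schwarz, two independent runs agree on one of these students with probability at least $(1-\alpha)^2/R$. If the first analyst publishes the tag and the second reuses it with fresh pseudo-data, they agree with probability at least $1-2\alpha$. The tag has $\log_2m+O(1)$ bits.

Conversely, suppose that $b$ shared uniform bits give agreement on an $\varepsilon$-faithful student with probability at least $1/2$. Independent runs draw the same bits with probability $2^{-b}$, so $b\ge\log_2L^*(\varepsilon)-1$.

For fixed $\varepsilon$, Lemma 1 gives $m=O(V)$, so Theorem 2 uses $O(V^{2+a})$ queries. The exponent 2 cannot be lowered.

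**Proposition 3.** *Under Assumption 1, let $\varepsilon\le1/200$ and $\log(2L)\le V/48$. If $(\varepsilon,L)$ is attainable with budget $n$, then $n\ge cV^2/(\varepsilon^2\log(2L))$.*

This proposition adapts to queries and excess loss the coin-estimation bound of Chen et al. [20], which rests on [21]. Quadratic rates with shared randomness appear in [11, 12].

## 4 Candidate Student Models

**Decision trees.** As in [3], the *structure* of a tree is its arrangement of splitting features, with the leaf predictions erased. Asking only for the same structure does not change the optimal rate. The next result needs no auxiliary assumption.

**Theorem 4.** *Let $\mathcal S$ consist of the trees of depth at most $C\ge1$ on $\{\pm1\}^d$. Suppose that $\varepsilon\le\varepsilon_0$ and $d\ge\max(40C,\varepsilon^{-3})$, where $\varepsilon_0>0$ is a universal constant. Put $\rho=\varepsilon^2/(2^C\log d)$.*

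*(i) Every $\mu$ admits a distiller with reproducibility at least $c\rho$. Its number of queries is polynomial in $1/\rho$ and at most $2^{d/10}$.*

*(ii) There is a $\mu$ such that every distiller making at most $2^{d/10}$ queries has a teacher on which two independent runs return $\varepsilon$-faithful trees of the same structure with probability at most $K\rho$.*

Up to a constant overall factor, each additional level therefore halves the best guarantee. The remarks after Theorem 2 give the optimal tag length $\log_2(1/\rho)\pm O(1)$.

**Linear classifiers.** Here the geometry of the class produces a different exponent. We use the classifiers $\pm(2\cdot\mathbf 1\{\langle v,x\rangle\le t\}-1)$ with rational parameters and $v_1>0$. They induce all halfspace labelings of finite sets. They satisfy Assumption 1, since slightly decreasing $x_1$ preserves any finite set of predictions.

**Corollary 5.** *For linear classifiers on $\mathbb R^d$ with $d$ fixed, $L^*(\varepsilon)\asymp\varepsilon^{-2d/(d+1)}$ as $\varepsilon\to0$.*

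**Rule lists, formulas and other losses.** Any fixed list of $N$ students, with any loss $l$ bounded in $[0,1]$, admits reproducibility of order $\varepsilon^2/\log(2N)$. This includes clipped and rescaled cross-entropy. Indeed, a binary teacher lets us write $l(y,S(x))=b_S(x)-yg_S(x)$. Lemma 1 and Theorem 2 hold for the bounded functions $g_S$ with the same proofs, with $\log(2N)$ in place of $V$. The output step then subtracts the known number $\int b_S\,d\mu$ from each score.

## 5 Conclusions

The instability of complex students observed in [3] is unavoidable in the worst case, and coreset size measures it. The optimal rate is attained by fitting and rounding soft labels on a fixed corpus. A short public tag then gives agreement with high probability.

Several questions remain. We have not removed the logarithms in Theorem 1(iii) at every scale, or determined the optimal dependence of the query budget on $\varepsilon$. We make no claim of computational efficiency. The bounds are worst-case, so particular teachers may be much easier. As in [3], the teacher is held fixed.

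## Appendix A Proofs

We use the standard bound
$$\mathbb E\sup_S\Big|\frac1m\sum_{i=1}^m\xi_iS(X_i)\Big|\le K\sqrt{V/m}\tag{2}$$
for independent uniform signs $\xi_i$, together with symmetrization and contraction [22]. In particular, $\sigma(m)\le K\sqrt{V/m}$. The uniform measure on a shattered set gives $\sigma(m)\ge2(1-m/V)$. Hence
$$V/2\le m^*(\varepsilon)\le KV/\varepsilon^2\qquad(\varepsilon\le1).\tag{3}$$

### A.1 Auxiliary Lemmas for the Algorithm

**Lemma 1.** *(a) If $\nu$ has finite support, then every teacher $F$ has labels $w$ with values in $[-1,1]$ such that $\|F\mu-w\nu\|\le\Delta(\mu,\nu)$.*

*(b) If $\nu$ is the empirical measure of $m$ draws from $\mu$, then $\mathbb E\Delta(\mu,\nu)\le K\sqrt{V/m}$.*

*Proof.* The labels range over a compact convex set, and $\mathcal H$ is convex. The minimax theorem gives
$$\min_w\sup_{h\in\mathcal H}\Big(\int Fh\,d\mu-\int wh\,d\nu\Big)=\sup_{h\in\mathcal H}\Big(\int Fh\,d\mu-\int|h|\,d\nu\Big)\le\Delta(\mu,\nu).$$
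For (b), symmetrization bounds the expectation by $2\mathbb E\sup_hm^{-1}\sum\xi_i|h(X_i)|$. Contraction removes the absolute values, and (2) applies. ∎

The next lemma converts coresets, which depend on the measure they approximate, into one smaller corpus that serves all teachers.

**Lemma 2.** *Let $0<\kappa\le1/100$, and let $k,p\ge1$ be integers with $2k\le\kappa^2p$. Let $\nu$ have mass $W$ and a finite support of at least $2p$ points. Then there is a measure $\nu'$ with at least $p/3$ fewer support points, with mass at most $(1+4\sqrt\kappa)W$, and with $\Delta(\nu,\nu')\le W\sigma(k)/\kappa$.*

*Proof.* Let $x_1,\dots,x_p$ be the lightest atoms, so that their weights satisfy $\nu_i\le W/p$. Put $U=[-1,1]^p$, $r=2k$ and $s=\kappa^2W/r$. For $I\subset[p]$ with $r$ elements, define
$$b_I(h)=W\sigma(k)+s\sum_{i\in I}|h(x_i)|.$$

*Step 1: a large convex set.* Fix $u\in U$. Approximate the positive and negative parts of $\sum u_i\nu_i\delta_{x_i}$ by measures of the same masses on at most $k$ points each. The total error is at most $W\sigma(k)$. Round the resulting weights toward zero to multiples of $s$. This shows that $u$ belongs to
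$$A_{I,y}=\Big\{u\in U:\Big|\sum_i(u_i\nu_i-y_i)h(x_i)\Big|\le b_I(h)\text{ for all }h\in\mathcal H\Big\}$$
for some $I$ and some $y\in s\mathbb Z^p$ supported on $I$ with $\|y\|_1\le W$. The number of pairs $(I,y)$ is at most
$$\binom pr2^r\binom{r+\lfloor r/\kappa^2\rfloor}{r}\le\Big(\frac{15p}{r\kappa^2}\Big)^r\le\exp\big(\kappa^2p\log(15/\kappa^4)\big)\le e^{\kappa p}.$$
The middle inequality uses $r\le\kappa^2p$ and monotonicity in $r$.

One of these compact convex sets, $A=A_{I,y}$, therefore has volume at least $2^pe^{-\kappa p}$. The symmetric convex set
$$B=\Big\{u\in U:\Big|\sum_iu_i\nu_ih(x_i)\Big|\le b_I(h)\text{ for all }h\in\mathcal H\Big\}$$
contains $(A-A)/2$. By Brunn–Minkowski, $\operatorname{vol}B\ge2^pe^{-\kappa p}$.

*Step 2: random doubling and deletion.* This step follows the volume idea of [17]. Draw independent uniform signs $\xi_i$, put $B_0=B/\kappa$, and define
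$$B_i=\begin{cases}B_{i-1}+[-e_i,e_i],&\xi_i=1,\\ \{u:u+[-e_i,e_i]\subset B_{i-1}\},&\xi_i=-1.\end{cases}$$
A chord of length $\ell$ parallel to $e_i$ acquires length $\ell+2$ or $(\ell-2)_+$, and the average of these is at least $\ell$. Hence $\mathbb E\operatorname{vol}B_p\ge\operatorname{vol}B_0$. Since $B_p\subset(1+1/\kappa)U$,
$$P(B_p\ne\emptyset)\ge e^{-\kappa p}(1+\kappa)^{-p}\ge e^{-2\kappa p}.$$

By Hoeffding's inequality, each of the events $\sum\xi_i>3\sqrt\kappa\,p$ and $\sum\xi_i\nu_i>3\sqrt\kappa\,W$ has probability at most $e^{-9\kappa p/2}$. Since $\kappa p\ge200$, we can fix signs for which neither event occurs and $B_p$ is nonempty.

*Step 3: the new measure.* The set $B_p$ is symmetric and convex, so it contains 0. In a direction $v$, the support function of $B_i$ is at most that of $B_{i-1}$ plus $\xi_i|v_i|$. Taking $v_i=\nu_ih(x_i)$ gives
$$0\le b_I(h)/\kappa+\sum_i\xi_i\nu_i|h(x_i)|\qquad(h\in\mathcal H).$$
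This says that the nonnegative measure
$$\nu'=\nu+\sum_{i=1}^p\xi_i\nu_i\delta_{x_i}+\frac s\kappa\sum_{i\in I}\delta_{x_i}$$
satisfies $\Delta(\nu,\nu')\le W\sigma(k)/\kappa$. Its mass is at most $(1+3\sqrt\kappa+\kappa)W$. The number of atoms removed is at least $(1-3\sqrt\kappa)p/2-r\ge p/3$. ∎

**Lemma 3.** *For every $\mu$, $L\ge1$ and $\eta>0$, there is an $\varepsilon$-corpus of size $KL$ with*
$$\varepsilon=\eta+K\sum_{j\ge0}(j+1)^3\sigma(2^jL).$$

*Proof.* Put $\kappa_j=10^{-9}(j+1)^{-3}$, $k_j=2^jL$ and $p_j=2k_j/\kappa_j^2$. Then $p_{j+1}\le128p_j$. For large $J$, Lemma 1(b) gives a probability measure $\nu$ with at most $2p_J$ atoms and $\Delta(\mu,\nu)\le\eta$.

For $j=J-1,\dots,0$, apply Lemma 2 with $(\kappa_j,k_j,p_j)$ until at most $2p_j$ atoms remain. Each stage takes at most 762 applications. The mass never exceeds $\exp(3048\sum_j\sqrt{\kappa_j})<2$. At the end there are at most $2p_0\le KL$ atoms. The triangle inequality bounds $\Delta$ by $\eta+1524\sum_j\sigma(k_j)/\kappa_j$. ∎

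The rounding maps combine random ball partitions [23] with Newman's method for reducing shared randomness [24].

**Lemma 4.** *Let $M\ge2$, $\varepsilon\le1$, $\gamma=(\varepsilon/M)^{a/2}$ and $r=\alpha\gamma\varepsilon/40$. There are $R=O_{\alpha,a}(M)$ maps $\phi_t:[-1,1]^M\to\mathbb R^M$ such that:*

- *$|\phi_t(w)-w|\le2\varepsilon\sqrt M$ for all $t$ and $w$;*
- *if $|w-w'|\le r$, then $\phi_t(w)\ne\phi_t(w')$ for at most $\alpha R/2$ values of $t$.*

*Proof.* Take a grid $\Gamma$ of at most $(2\sqrt M/r)^M$ points that is an $r$-net of the cube. Draw independent uniform centers in a sufficiently large box. Map $w$ to its nearest grid point, and then to the first center within distance $\varrho=\varepsilon\sqrt M$ of that point. The first property follows.

Consider two grid points at distance at most $3r$. They are separated only if the first center in the union of their $\varrho$-balls lies in the symmetric difference. Let $v_M$ be the volume of the unit ball, so that $v_{M-1}/v_M\le\sqrt M$. The probability of separation is at most
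$$\frac{6r\,v_{M-1}}{\varrho\,v_M}\le\frac{6r}\varepsilon=0.15\,\alpha\gamma .$$
Among $R$ independent maps, at least $\alpha R/2$ separate the pair with probability at most $(0.3e\gamma)^{\alpha R/2}\le\gamma^{\alpha R/2}$. Since $\log(2\sqrt M/r)=O_{\alpha,a}(\log(1/\gamma))$, a union bound over pairs of grid points succeeds with $R=O_{\alpha,a}(M)$. ∎

### A.2 Proof of Theorem 2

Let $w^*$ minimize $\Phi=\Phi_{F\mu}$. Let $S^{(t)}$ be the candidate selected from the labels $\phi_t(w^*)$.

**Step 1: faithfulness.** Evaluating $\Phi$ at the labels of Lemma 1(a) gives $\Phi(w^*)\le3\varepsilon$. Hence $|\int S_j\,d(F\mu-w^*\nu)|\le3\varepsilon$ for all $j$. Rounding changes each score by at most $(4/M)\sqrt M\cdot2\varepsilon\sqrt M=8\varepsilon$. So $S^{(t)}$ is within $22\varepsilon$ of the best candidate, and is $23\varepsilon$-faithful.

**Step 2: stability.** For $S\in\mathcal T$, let $\pi_S$ be the probability weights proportional to $\exp(\beta\int S\,d(F\mu-w^*\nu))$. Put $e_S=\int S\,d(\hat\lambda-F\mu)$ and $\bar e=\sum\pi_Se_S$. Convexity of log-sum-exp and first-order optimality of $w^*$ give
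$$\Phi_{\hat\lambda}(\hat w)\ge\Phi(w^*)+\bar e+\frac\varepsilon M|\hat w-w^*|^2 .$$
On the other hand,
$$\Phi_{\hat\lambda}(\hat w)\le\Phi_{\hat\lambda}(w^*)=\Phi(w^*)+\frac1\beta\log\sum_S\pi_Se^{\beta e_S}.$$
Each $e_S-\bar e$ is a centered average of $n$ independent variables with values in $[-2,2]$. Hoeffding's lemma gives $\mathbb Ee^{\beta(e_S-\bar e)}\le e^{2\beta^2/n}$. Combining the two displays and applying Jensen's inequality yields
$$\mathbb E|\hat w-w^*|^2\le\frac{2M\log(2N)}{\varepsilon^2n}.$$

Take $r$ from Lemma 4 and $n=\lceil4M\log(2N)/(\alpha\varepsilon^2r^2)\rceil$, which has the stated order. By Markov's inequality, $|\hat w-w^*|\le r$ except with probability $\alpha/2$. On that event, the independent tag separates the two vectors with probability at most $\alpha/2$. ∎

### A.3 Auxiliary Lemmas for the Impossibility Bounds

Consider $q$ cells with positive weights $\mu_i$ summing to one. Each cell contains $D$ inputs of mass $\mu_i/D$. Let $Z=[q]\times[D]$, and let $\langle\cdot,\cdot\rangle$ be the inner product for this measure. We identify $\mathbb R^q$ with the functions that are constant on cells, and write $\bar g$ for the vector of cell averages of $g$.

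Fix a finite nonempty set $\mathcal G\subset[-1,1]^q$, and define
$$\operatorname{reg}_f(g)=\max_{g'\in\mathcal G}\langle f,g'\rangle-\langle f,g\rangle .$$
An algorithm makes at most $n$ queries to $G\in\{\pm1\}^Z$, where $n\ge1$. It returns an element of a finite set $\mathcal O\subset[-1,1]^Z$, with law $P_G$. We assume:

**(H)** For every $G$, some $g$ satisfies $P_G(g)\ge1/L$ and $\operatorname{reg}_G(g)\le\varepsilon$.

Put $\tau=1/(16nL^2)$. A distiller could use the teacher's values at a few fixed inputs as a shared seed. The next lemma shows that this is impossible once the frequently queried values are held constant.

**Lemma 5.** *Assume (H), and let $\theta\in[-1,1]^q$. Let $G$ be random with independent coordinates, and suppose that each nonconstant coordinate is queried with probability at most $\tau$. Suppose also that*
$$\frac1D\sum_{z\in Z}|\mathbb EG_z-\theta(z)|+3\sqrt{L/D}\le\eta .$$
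*Then some $g$ satisfies $\mathbb EP_G(g)\ge1/(2L)$ and $\operatorname{reg}_\theta(g)\le\varepsilon+4\eta$.*

*Proof.* Let $Q_z$ be the probability of querying $z$, so that $\sum Q_z\le n$. Run the algorithm independently on independent copies $G$ and $G'$. Let $G''$ equal $G$ on the inputs queried by the first run, and $G'$ elsewhere. Jointly with the first transcript, $G''$ has the same law as $G$.

The second run behaves identically on $G'$ and $G''$ unless the two independent runs query a common nonconstant coordinate. This has probability at most $\sum_{z\text{ nonconstant}}Q_z^2\le n\tau$. Comparing the agreement probabilities for a common teacher and for independent teachers gives
$$\mathbb E|P_G-\mathbb EP_G|^2=\mathbb E|P_G|^2-|\mathbb EP_G|^2\le n\tau .$$
So $|P_G-\mathbb EP_G|\le1/(2L)$ with probability at least $3/4$.

Let $\mathcal O'=\{g:\mathbb EP_G(g)\ge1/(2L)\}$, which has at most $2L$ elements. Each cell average of $G$, and each $\langle G,g\rangle$, has variance at most $1/D$. Therefore
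$$\mathbb E\max_{g\in\mathcal G\cup\mathcal O'}|\langle G-\theta,g\rangle|\le\frac1D\sum_z|\mathbb EG_z-\theta(z)|+\frac{1+\sqrt{2L}}{\sqrt D}\le\eta .$$
This maximum is at most $2\eta$ with probability at least $1/2$. Fix a $G$ in both events. The output provided by (H) lies in $\mathcal O'$, and its regret increases by at most $4\eta$ when $G$ is replaced by $\theta$. ∎

**Lemma 6.** *Assume (H), $0<\eta\le1$ and $D\ge64n^2L^2/\eta^2$. Then there is a $\theta\in[-1,1]^q$ with at most $6L+2$ coordinates different from $\pm1$, such that*
$$\langle\theta,1\rangle=0,\qquad\max_{g\in\mathcal G}|\langle\theta,g\rangle|\le2\varepsilon+11\eta .$$

*Proof.* Fix $g_0\in\mathcal G$, and let
$$\Theta=\{\theta\in[-1,1]^q:\langle\theta,1\rangle=\langle\theta,g_0\rangle=0\}.$$
Choose $\zeta\in[-\eta,\eta]^q$ with the following property. On any set of more than $6L+2$ coordinates, $\zeta$ is not a linear combination of $1$, $g_0$ and at most $6L$ of the vectors $\bar g$, $g\in\mathcal O$. This excludes only finitely many proper subspaces.

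*Step 1: a fixed point.* For $\theta\in\Theta$ and $\pi\in[0,1]^Z$, let $G$ have independent coordinates with means $\pi_z+(1-\pi_z)\theta(z)$. The query probabilities $Q_z$ and the averaged output probabilities $P(g)$ are continuous in $(\theta,\pi)$. Define
$$\omega_g=\Big(P(g)-\frac1{3L}\Big)_+\big(\varepsilon+5\eta-\operatorname{reg}_\theta(g)\big)_+,$$
$$\Psi(\theta,\pi)=\frac{\sum_g\omega_g\bar g}{\max\{\sum_g\omega_g,\ \eta/(6L)\}},\qquad f_z(\theta,\pi)=\min\{1,Q_z/\tau\}.$$
Fewer than $3L$ of the weights $\omega_g$ are nonzero. Put
$$y=\Psi(\theta,\pi)-\Psi(-\theta,\pi')-\zeta,$$
and let $\Pi$ be the projection onto $\Theta$ for our inner product. By Brouwer's theorem, the map
$$(\theta,\pi,\pi')\longmapsto\big(\Pi(\theta-y),\ f(\theta,\pi),\ f(-\theta,\pi')\big)$$
has a fixed point.

At this point, every coordinate with $Q_z\ge\tau$ has $\pi_z=1$ and is constant. Moreover,
$$\sum_z|\mathbb EG_z-\theta(z)|\le2\sum_z\pi_z\le2n/\tau=32n^2L^2 .$$
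By the bound on $D$, Lemma 5 applies and gives $\sum\omega_g\ge\eta/(6L)$. Thus $\Psi(\theta,\pi)$ is a convex combination of vectors whose regret at $\theta$ is at most $\varepsilon+5\eta$. The same holds for $\Psi(-\theta,\pi')$ at $-\theta$.

*Step 2: small discrepancy.* The identity $\theta=\Pi(\theta-y)$ means that $\theta$ minimizes $\langle\cdot,y\rangle$ over $\Theta$. Since $0\in\Theta$, we have $\langle\theta,y\rangle\le0$. Consequently,
$$\max_{g\in\mathcal G}\langle\theta,g\rangle+\max_{g\in\mathcal G}\langle-\theta,g\rangle\le2(\varepsilon+5\eta)+\langle\theta,\zeta\rangle\le2\varepsilon+11\eta .$$
Both maxima are nonnegative because $\langle\theta,g_0\rangle=0$, so each obeys this bound.

*Step 3: few fractional coordinates.* Let $I=\{i:|\theta_i|<1\}$. By minimality, $y$ is orthogonal to every vector that is supported on $I$ and orthogonal to $1$ and $g_0$. So $y$ agrees on $I$ with a combination of $1$ and $g_0$. The choice of $\zeta$ forces $I$ to have at most $6L+2$ elements. ∎

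**Reduction from distillation.** Suppose that Assumption 1 holds and $(\varepsilon,L)$ is attainable with budget $n$. Given weighted points $x_1,\dots,x_q$, let $\mathcal G$ be the set of their labelings by $\mathcal S$. Choose one student for each labeling.

For any $D$, Assumption 1 provides disjoint cells of $D$ inputs such that the chosen students treat cell $i$ as they treat $x_i$. Use the resulting measure on $Z$ as the pseudo-data distribution, and set the teacher to $1$ outside $Z$. A sum of squared probabilities is at most the largest of the probabilities. Some faithful student is therefore returned with probability at least $1/L$. Restricting the outputs to $Z$ gives (H). Since $n$ does not depend on $D$, Lemma 6 applies with $\eta$ arbitrarily small.

### A.4 Proof of Theorem 1

**Part (i).** The second inequality follows from Lemma 3 and Theorem 2. If the corpus error exceeds 1, it follows from the trivial bound $\varepsilon^*\le2$.

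For the first, take $\varepsilon>\varepsilon^*(L)$ and a probability measure $\mu$ on $q$ points. With $\theta$ from Lemma 6, both $(1+\theta)\mu$ and $(1-\theta)\mu$ are probability measures within $2\varepsilon+11\eta$ of $\mu$. One of them has at most $(q+6L+2)/2\le q/2+4L$ atoms. Two such steps reduce $32L$ atoms to at most $20L$, and then to at most $14L$. Hence
$$\sigma(16L)\le\sigma(32L)+4\varepsilon+22\eta .$$
Let $\eta\to0$ and $\varepsilon\to\varepsilon^*(L)$.

**Part (ii).** The upper bound follows from Lemma 1(b) and Theorem 2. For the lower bound, apply Lemma 6 to $q$ shattered points of equal weight. It gives $1-8L/q\le2\varepsilon\le1/2$, so $L\ge q/16$.

**Part (iii).** Let $L=L^*(\varepsilon)$. By (ii), $\varepsilon^*(2^jL)\le\min\{\varepsilon,K2^{-j/2}\}$. Since $\sigma(m)\to0$, telescoping the first inequality of (i) gives
$$\sigma(16L)\le4\sum_{j\ge0}\varepsilon^*(2^jL)\le K\varepsilon\log(1/\varepsilon).$$
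This is the left inequality.

Next let $L=m^*(\varepsilon')$ with $\varepsilon'\le1/2$. By (2) and (3), $\sigma(2^jL)\le\min\{\varepsilon',K2^{-j/2}\}$. Part (i) gives $\varepsilon^*(KL)\le K\varepsilon'\log^4(1/\varepsilon')$. This is less than $\varepsilon$ when $\varepsilon'=c\varepsilon/\log^4(1/\varepsilon)$ with $c$ small enough.

**Part (iv).** For an integer $J\ge1$, call $\varepsilon$ *$J$-regular* if
$$m^*(2^{-i}\varepsilon)\le2^{Ji}m^*(\varepsilon)\qquad\text{for all }i\ge1 .$$
We first prove (1) for such $\varepsilon$, with a constant depending only on $J$. Write $m=m^*(\varepsilon)$. Then $\sigma(2^jm)\le2^{-\lfloor j/J\rfloor}\varepsilon$, and (i) gives the left inequality of (1).

The right inequality is trivial if $m\le16$. Otherwise let $L=\lceil m/32\rceil$, so that $16L<m\le32L$. Telescoping gives
$$\varepsilon/2<\sigma(16L)-\sigma(2^J\cdot32L)\le4(J+1)\varepsilon^*(L).$$
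Hence $L^*(\varepsilon/(8J+8))>L\ge m/32$.

We now count the irregular scales. Put $a_i=\log_2m^*(2^{-i})$. This sequence is nondecreasing, and $a_i-a_0\le2i+K$ by (3). If $2^{-i}$ is irregular, then $a_{i+j}-a_i>Jj$ for some $j\ge1$. Working from the left, cover the irregular indices in $[0,I)$ by disjoint intervals $[i,i+j)$ of this kind. If their total length is $\ell$, they all end by $I+\ell$. So $J\ell\le2(I+\ell)+K$. A large universal $J$ gives $\ell\le I/100$.

Finally, under the doubling condition every small $\varepsilon$ is $J$-regular with $J=\lceil\log_2(2B)\rceil$. Doubling also absorbs the rescaling of $\varepsilon$ in (1) into a constant factor. ∎

### A.5 Proof of Proposition 3

Apply the reduction to $V$ shattered points of equal weight. For $y\in\{\pm1\}^n$, let $Q_z^y$ be the probability of querying $z$ when the successive answers are $y$. The set $Z_0=\{z:\sum_yQ_z^y>\tau\}$ has at most $n2^n/\tau$ elements, whatever $D$ is. Any other input is queried with probability at most $\tau$ under every teacher.

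Given $\theta$, let $G=1$ on $Z_0$, and give the other coordinates independent values with means $\theta(z)$. Let $P_\theta$ be the averaged output law, and put $t=50\varepsilon\le1/4$. For large $D$, Lemma 5 with $\eta=\varepsilon/4$ shows that $[-t,t]^V$ is covered by the closed sets
$$A_g=\{\theta\in[-t,t]^V:P_\theta(g)\ge1/(2L),\ \operatorname{reg}_\theta(g)\le2\varepsilon\}.$$

Let $s_i\in\{\pm1\}$ be a sign of $\bar g_i$. On $A_g$ we have $\sum_i(-s_i\theta_i)_+\le2\varepsilon V$. For $\theta_i$ uniform on $[-t,t]$, we have $\mathbb E\exp(-5(-s_i\theta_i)_+/t)\le0.6$. So $A_g$ occupies at most a fraction $(0.6e^{0.2})^V\le(3/4)^V$ of the cube.

Let $0<r\le t$. By Brunn–Minkowski, adding $[-r,r]^V$ multiplies the volume of $A_g$ by at least $(1+4r/(3t))^V$. The enlarged sets lie in $[-t-r,t+r]^V$. Some $\theta'$ therefore belongs to at least
$$\Big(\frac{1+4r/(3t)}{1+r/t}\Big)^V\ge e^{Vr/(12t)}$$
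of them.

Suppose that $\|\theta-\theta'\|_\infty\le r$. Since $\|\theta'\|_\infty\le1/2$, each query multiplies the second moment of the transcript likelihood ratio by at most $1+2r^2$. By Cauchy–Schwarz, $P_\theta(g)^2\le e^{2nr^2}P_{\theta'}(g)$. Thus $\theta'$ belongs to at most $4L^2e^{2nr^2}$ of the enlarged sets, and
$$\frac{Vr}{12t}\le2\log(2L)+2nr^2 .$$
Taking $r=48t\log(2L)/V\le t$ gives $n\ge V^2/(48^2t^2\log(2L))$. ∎

### A.6 Proof of Theorem 4

Counting trees gives $V\le K2^C\log d$. Part (i) follows from Lemma 1(b) and Theorem 2 with $a=1/2$. The budget is at most $2^{5C/2}\mathrm{poly}(d)\le2^{d/10}$, because $d\ge\varepsilon_0^{-3}$ is large. We turn to (ii).

**Step 1: a covering family.** Let $k=\lfloor c_1\varepsilon^{-2}\log d\rfloor$ for a small universal $c_1$. Suppose that $v\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$, and let $\xi$ be a uniform sign vector. The remaining coordinates contribute a nonnegative amount to $\sum v_j\xi_j$ with probability at least $1/2$. The standard lower bound on binomial tails then gives
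$$P\Big(\sum_jv_j\xi_j\ge16\varepsilon k\Big)\ge ce^{-K\varepsilon^2k}\ge cd^{-1/10}=:p .$$

By the $\varepsilon$-net theorem [25], some $O((k/p)\log(k/p))$ sign vectors meet every halfspace in $\mathbb R^k$ of probability at least $p$. This number is $o(d)$, since $k\le d^{2/3}\log d$.

Form a sign matrix with $k$ rows $c_1,\dots,c_k$. Its columns are these vectors, their negatives, a column of ones, and $\lceil\log_2k\rceil$ columns encoding the row index. It has at most $d/4$ columns. Put $c_0=(1,\dots,1)$. The vectors $\pm c_0,\dots,\pm c_k$ are distinct.

**Step 2: the distribution and the teachers.** The inputs in the support of $\mu$ have the form $(b,sc_j,u)$. Here $b$ consists of $C-1$ *address bits*, $s$ is a sign, $sc_j$ gives the *code features*, and $u$ consists of the remaining bits, of which there are at least $d/2$.

Under $\mu$, the variables $b,s,u,j$ are independent, and the first three are uniform. The index $j$ is 0 with probability $2/3$ and is otherwise uniform on $[k]$. Let $\chi(b)$ be the product of the address bits. For a sign array $G$, define
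$$F(b,sc_0,u)=s\chi(b),\qquad F(b,sc_j,u)=sG(b,j,u)\quad(j\ge1),$$
and put $F=1$ elsewhere. The cells are the $q=2^{C-1}k$ pairs $(b,j)$ with $j\ge1$. They have equal weights, and $D\ge2^{d/2}$.

Let $\mathcal G$ consist of the vectors $g(b,j)=\chi(b)c_{j,f(b)}$, where $f$ assigns a column to each address. Consider the tree that reads $b$ and predicts $\chi(b)$ times code feature $f(b)$. Its correlation with $F$ is $\frac23+\frac13\langle G,g\rangle$.

**Step 3: from trees to structures.** Call a leaf *complete* if its path tests all address bits and one code feature. Conditionally on any $j$, a complete leaf has mass $2^{-C}$. On its part with $j=0$, the teacher is constant and does not depend on $G$. For a structure $T$, let $h_T$ take this constant value on each complete leaf, and the value 0 elsewhere. Put
$$g_T(b,j)=\mathbb E_s\big[s\,h_T(b,sc_j,u)\big],$$
which does not depend on $u$.

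Every other leaf either omits an address bit or tests no code feature. Flipping that bit, or flipping $s$, shows that $F$ integrates to zero over the part of the leaf with $j=0$.

Let $S$ have structure $T$, and let $\delta=P(S\ne h_T)$. This probability is the same conditionally on each $j$. Hence
$$\int FS\,d\mu\le\tfrac23(1-\delta)+\tfrac13\big(\langle G,g_T\rangle+2\delta\big)=\tfrac23+\tfrac13\langle G,g_T\rangle .$$
So if $S$ is $\varepsilon$-faithful, then $\operatorname{reg}_G(g_T)\le3\varepsilon$.

**Step 4: the contradiction.** Let $L=\lfloor q/32\rfloor$. Suppose that, for every teacher, two runs return faithful trees of the same structure with probability at least $1/L$. Reporting $g_T$ then gives (H) with tolerance $3\varepsilon$.

Apply Lemma 6 with $\eta=\varepsilon/11$. Its size condition holds because $n^2L^2/\varepsilon^2\le2^{d/4}\mathrm{poly}(d)$. We obtain a $\theta$ with at most $q/4$ fractional coordinates and with $\max_{g\in\mathcal G}\langle\theta,g\rangle\le7\varepsilon$.

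For at least half of the addresses $b$, the vector $\chi(b)\theta(b,\cdot)$ has at least $k/2$ coordinates equal to $\pm1$. For each such address, Step 1 gives a column with average correlation at least $16\varepsilon$. For every other address, some column has nonnegative correlation. Thus $\max_{g\in\mathcal G}\langle\theta,g\rangle\ge8\varepsilon$, a contradiction. Since $1/L\le K\rho$, part (ii) follows. ∎

### A.7 Proof of Corollary 5

Constants in this proof depend on $d$. Halfspaces have $\varepsilon$-approximations of size $O(\varepsilon^{-2d/(d+1)})$ [14, 26]. The matching lower bound is classical for equal weights [14]. We include the usual Fourier argument to cover arbitrary weights.

Let $\mu$ be uniform on a grid in $[0,1]^d$ with spacing $h\asymp m^{-1/d}$ and at least $2m$ points. Let $\nu$ be a probability measure on at most $m$ of them, and put $\lambda=\mu-\nu$. For each unit vector $v$, apply Plancherel's identity to $t\mapsto\lambda\{x:\langle v,x\rangle\le t\}$. Averaging over $v$ gives
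$$\int|\hat\lambda(\xi)|^2|\xi|^{-d-1}\,d\xi=O(\|\lambda\|^2).$$

Let $f$ be a sum of disjoint smooth bumps of height one and radius $h/2$, centered at the grid points outside the support of $\nu$. Then $\int f\,d\lambda\ge1/2$. The function $f$ has $L^2$ norm $O(1)$, and its derivatives of order $d+1$ have $L^2$ norm $O(h^{-d-1})$. By Cauchy–Schwarz,
$$\int|\hat f(\xi)|^2|\xi|^{d+1}\,d\xi=O(h^{-d-1}).$$
A second application of Cauchy–Schwarz gives $\|\lambda\|\gtrsim h^{(d+1)/2}\asymp m^{-(d+1)/(2d)}$. Hence $m^*(\varepsilon)\asymp\varepsilon^{-2d/(d+1)}$, and Theorem 1(iv) applies. ∎
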